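# Optimal designs for interference models with limited replication

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study exact designs under interference models when treatments are many, blocks are long and the average replication $r$ is fixed. For neighbor effects reaching $h$ plots on both sides, the $A$-optimal value among all designs converges to that of a main effect plan with only $h+1$ factors. The limit is attained by confounding the neighbor effects with each other. As $r$ grows, the optimal efficiency tends to one uniformly in $h\le(1-\delta)r$, whereas no design is connected if $h>r-1$. For fixed $h$, the loss of efficiency is asymptotically $1/r$, $16/(9r)$ and $9/(4r)$ when $h=1,2,3$, and less than $4/r$ for every $h$. Under the undirectional model it is $1/(2r)$. For $h=1$ and each $r\ge3$, we construct complete block designs that are asymptotically optimal among equireplicate designs under all $\Phi_p$ criteria, $0\le p<\infty$. We also show that neighbor balance at distance two is incompatible with such optimality.

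## 1. Introduction

A variety trial may compare hundreds of treatments with a handful of plots each, and a treatment often affects the plots near its own. The traditional remedy is neighbor balance, whose optimality for circular blocks was established by Druilhet (1999). For noncircular blocks, Kunert and Martin (2000) and Kunert and Mersmann (2011) found optimal approximate designs by the method of Kushner (1997). Zheng (2015) characterized all universally optimal approximate designs by linear equations, under both the directional and the undirectional model, and used the equations to find efficient exact designs. Zheng, Ai and Li (2017) and Hedayat, Xu and Zheng (2020) treated circular and two-dimensional blocks.

Approximate theory does not say how much of its bound can be reached with few replicates, or by which designs. A neighbor balanced design for $t$ treatments needs at least $t-1$ replicates. The weakly balanced designs of Filipiak and Markiewicz (2012) and Bailey et al. (2017) concern one-sided effects, and still need about $\sqrt t$ replicates or more. With fewer replicates, the usual course is to keep as much balance as possible by repeating no pair of neighbors; see Azaïs, Bailey and Monod (1993).

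This paper determines the limiting optimum for bounded replication and long blocks. The answer rests on the opposite principle. The left neighbor of a plot should determine its right neighbor, so that two sets of nuisance parameters occupy the space of one. Further confounding of this kind allows nearly full efficiency even when the model has almost twice as many parameters as there are plots.

Several ideas are borrowed. Making unwanted signals share a subspace is known in information theory as *interference alignment* [Birk and Kol (1998), Cadambe and Jafar (2008), Maleki, Cadambe and Jafar (2014)]. There it is used to count dimensions, and here to minimize variances. The passage to a known baseline in Section 2 follows the rooting of resistor networks by Johnson and Walters (2022). Orthogonal arrays were placed on the blocks of a block design by Mukerjee, Dey and Chatterjee (2002). The comparison of closed walks with those of a tree is due to McKay (1981, 1983).

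Let $\Omega_{n,k,t}$ be the set of designs with $n$ blocks of size $k$ and $t$ treatments. The response on plot $j$ of block $i$ is

$$
Y_{dij}=\mu+\beta_i+\tau_{d(i,j)}+\sum_{1\le |l|\le h}\lambda^{(l)}_{d(i,j+l)}+\varepsilon_{ij}. \tag{1}
$$

There are no guard plots, so terms with $j+l\notin\{1,\dots,k\}$ are absent. The case $h=1$ is the directional model of Zheng (2015). The errors are uncorrelated with unit variance. A type-$H$ covariance matrix leads to the same design problem, and other covariances are discussed in Remark 1.

Let $C_d$ be the information matrix for $\tau$, and $C_d^+$ its Moore–Penrose inverse. Define

$$
V(d)=\frac{\operatorname{tr}C_d^+}{t-1},\qquad \mathcal E(d)=\frac{t}{nk\,V(d)},
$$

with $V(d)=\infty$ unless $d$ is connected, that is, unless all contrasts of $\tau$ are estimable. Thus $\mathcal E(d)$ is the $A$-efficiency relative to an orthogonal design of the same size without interference. We take the limit

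$$
k\to\infty,\qquad nk/t\to r\in(0,\infty), \tag{2}
$$

which forces $t\to\infty$ and includes the case of $r$ complete blocks. Put

$$
e_h(r)=\lim\ \max_{d\in\Omega_{n,k,t}}\mathcal E(d).
$$

Whenever $r\to\infty$, the limit (2) is taken first. For a matrix $G$, $\|G\|$ is the Frobenius norm and $\mathrm{pr}^\perp G=I-G(G'G)^-G'$.

Section 2 identifies $e_h(r)$. Section 3 finds the largest range of interference that can be eliminated. Section 4 gives the loss of efficiency for large $r$, and Section 5 does so for the undirectional model. Section 6 treats complete blocks with fixed $r$, with the construction given in the Appendix. Section 7 contains examples.

## 2. Alignment and main effect plans

A *pattern* $W$ is a finite family of circular words on symbols $0,1,\dots,v$. Position $j$ of a word $(x_j)$ gives an observation with mean

$$
\tau_{x_j}+\sum_{1\le|l|\le h}\lambda^{(l)}_{x_{j+l}},
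$$

where all parameters of the symbol $0$ are zero. Let $V(W)$ be the average variance of the best linear unbiased estimators of $\tau_1,\dots,\tau_v$, taken as infinite if one of them is not estimable. If there are $w$ words of total length $N$, the *cost* of $W$ is $(N+2hw)/v$.

**Lemma 1.** *(i) Let $d$ be connected and $s=\lfloor\sqrt t\rfloor$. Append $2h$ zeros to each block and close it into a circle. After at most $s$ suitable treatments are renamed $0$, the resulting pattern has cost at most $n(k+4h)/(t-s)$ and*

$$
V(W)\le (1+1/s)\,tV(d)/(t-s).
$$

*(ii) If $W$ has cost less than $r$, then $\limsup\min_dV(d)\le V(W)$ under (2).*

*Both parts also hold under the restriction $\lambda^{(l)}=\lambda^{(-l)}$.*

*Proof.* (i) Let $\hat\tau$ estimate the centered direct effects with covariance $C_d^+$. Draw treatments $a_1,\dots,a_s$ independently and uniformly. Since $C_d^+1_t=0$, the expectation of

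$$
\sum_a\operatorname{Var}\Big(\hat\tau_a-s^{-1}\sum_i\hat\tau_{a_i}\Big)
$$

is $(1+1/s)\operatorname{tr}C_d^+$. Fix a draw that does not exceed this value, and rename the drawn treatments $0$. In the pattern, the original plots follow (1) with $\mu$, $\beta$ and the parameters of these treatments equal to zero. The displayed estimators are therefore unbiased for the remaining $\tau_a$.

(ii) Write out each word with its $h$ cyclic predecessors and $h$ cyclic successors, and concatenate the results. This gives a fixed string of length $cv$, where $c<r$ is the cost. Let one actual treatment play the role of $0$.

Begin every block with $\lfloor\sqrt k\rfloor+2h$ zeros. For large $k$, the rest of the blocks has room for $\lceil(t-1)/v\rceil$ whole copies of the string. Label the copies so that together they contain all other treatments, and fill unused plots with $0$.

Subtract from each observation the average of the $\lfloor\sqrt k\rfloor$ central observations in the initial stretch of its block. Each copy now has the means of the pattern, with parameters $\tau_a-\tau_0$ and $\lambda_a^{(l)}-\lambda_0^{(l)}$. The estimators of $W$ are unbiased for $\tau_a-\tau_0$, and the subtraction adds $O(k^{-1/2})$ to each variance. Centering these estimators does not increase their total variance. The Gauss–Markov theorem gives $V(d)\le V(W)+o(1)$. ∎

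A *plan* $P$ with $g$ factors has disjoint level sets $\mathcal V_0,\dots,\mathcal V_{g-1}$ and $N$ runs $(u_0,\dots,u_{g-1})$, where $u_i\in\mathcal V_i\cup\{0\}$. A run gives one observation with mean $\sum_i\theta_{u_i}$, and $\theta_0=0$. With $v=\sum_i|\mathcal V_i|$, the cost of $P$ is $gN/v$, and $V(P)$ is the average variance of the $v$ best linear unbiased estimators. Define

$$
F_g(r)=\inf\{V(P): P\text{ has $g$ factors and cost at most }r\}.
$$

Estimability requires $N\ge v$, so $F_g(r)=\infty$ for $r<g$. Runs with a single nonzero entry give $F_g(g)\le1$.

Given plans with $v_1$ and $v_2$ levels, take $v_2$ disjoint copies of the first and $v_1$ of the second. This averages both the costs and the values of $V$. Hence the nonincreasing function $F_g$ is convex and continuous on $(g,\infty)$.

**Theorem 1.** *If $r>h+1$, then under (2)*

$$
\min_{d\in\Omega_{n,k,t}}V(d)\to F_{h+1}(r),\qquad\text{so that}\qquad e_h(r)=\frac1{rF_{h+1}(r)}.
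$$

*If $r<h+1$, then eventually no design is connected.*

*Proof.* Put $g=h+1$. Given a pattern, form the plan whose runs are all windows $(x_j,\dots,x_{j+h})$, each factor having its own copy of the nonzero symbols. Its cost is at most that of the pattern. Estimating factor $i$ in this plan is the same as estimating $\tau$ in the pattern when only the lags $-i,\dots,h-i$ are present. Deleting nuisance parameters cannot increase a variance, so $V(P)\le V(W)$. Lemma 1(i) now gives the lower bound and the last assertion.

Conversely, take a plan $P$ of cost less than $r$ and a large integer $M$. Replace each run by the circular word

$$
x_j=(u_{j\bmod g},\,j),\qquad j\in\mathbb Z_{gM}, \tag{3}
$$

where $(0,j)$ means $0$. This pattern has $vM$ nonzero symbols. Its cost $N(gM+2h)/(vM)$ is less than $r$ for large $M$.

Fix $j$, and take the observation at position $j$ of every word. With subscripts of $u$ read modulo $g$, its mean is

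$$
\tau_{(u_j,j)}+\sum_{l=1}^h\Big[\lambda^{(l)}_{(u_{j+l},\,j+l)}+\lambda^{(l-g)}_{(u_{j+l},\,j+l-g)}\Big].
$$

The $l$th bracket depends on the run only through $u_{j+l}$, and vanishes when that level is $0$. These observations therefore follow the model of $P$. Thus $\tau_{(u,j)}$ can be estimated with the variance that $P$ gives to $\theta_u$, and $V(W)\le V(P)$. Lemma 1(ii) and the continuity of $F_g$ complete the proof. ∎

**Remark 1.** Suppose that blocks are uncorrelated, variances are at most one, and covariances at distance $x\ge1$ within a block are bounded in modulus by a given function $\psi(x)\to0$. Each estimator built from (3) uses a fixed number of plots at mutual distances at least $M$. The average subtracted in Lemma 1(ii) still has variance tending to zero. Letting $M\to\infty$ shows that the upper bound holds uniformly over this class. The class contains the uncorrelated case, so $F_{h+1}(r)$ is also the limiting minimax value when the covariance is unknown.

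**Remark 2.** The proof carries over to rectangular blocks whose two sides tend to infinity, with a separate effect for each direction. The limit is $F_2(r)$ for four neighbors and $F_4(r)$ for eight. Replace circles by tori, and use $1\times2$ or $2\times2$ windows, respectively. In (3), put $(u_{\chi(p)},p)$ at $p\in\mathbb Z_{2M}^2$, where $\chi(p)$ is $p_1+p_2$ or $(p_1,p_2)$ modulo $2$. Neighbors have different values of $\chi$, and the border of a tile takes only $O(M)$ plots.

For $h=1$ the limit is a known function. Let $b(r)$ be the infimum of the average effective resistance to the root, over rooted multigraphs with $v$ other vertices and at most $rv/2$ edges. Johnson and Walters (2022, Theorem 13 and Corollary 11) proved that $b(r)\ge1/(r-1)$, and that $b(r)\le(r-1)/\{r(r-2)\}$ for integers $r\ge3$.

**Corollary 1.** *For $r>2$, $e_1(r)=1/\{rb(r)\}$. For integers $r\ge3$, it follows that*

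$$
\frac{r-2}{r-1}\le e_1(r)\le\frac{r-1}{r}.
$$

*Proof.* View the runs of a two-factor plan as edges and $0$ as the root. After the sign of one factor is changed, the information matrix is the Laplacian with the root removed. Hence $F_2\ge b$.

Conversely, replace each edge $uw$ of a rooted graph by the runs $(u,w)$ and $(w,u)$. Let $D$ and $A$ be the degree and adjacency matrices on the nonroot vertices. The covariance matrix for either factor is

$$
\tfrac12\{(D-A)^{-1}+(D+A)^{-1}\}=\sum_{j\text{ even}}(D^{-1}A)^jD^{-1}. \tag{4}
$$

This is entrywise at most $(D-A)^{-1}$, so $F_2\le b$. ∎

## 3. The range of interference

We first record what complete randomization achieves.

**Proposition 1.** *Let $d\in\Omega_{r,t,t}$ consist of $r\ge2$ independent uniformly random orderings of the treatments. As $t\to\infty$,*

$$
\mathcal E(d)\le\max\{0,\,1-2h/(r-1)\}+o_p(1).
$$

*Proof.* Join each plot to the treatment-related parameters in its mean. Fix $D$, and explore $D+1$ generations of plots starting from $\tau_a$. A bounded number of entries and positions is exposed, each uniform among $t-O(1)$ possibilities. With probability $1-O(1/t)$ we therefore see a tree, in which plots have degree $2h+1$ and nonterminal parameters have degree $r$.

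Regard every parameter other than these nonterminal ones as known, and eliminate from the leaves. A plot of height $j$ then measures its parent parameter with variance $\eta_j$, where

$$
\eta_0=1,\qquad \eta_{j+1}=1+2h\eta_j/(r-1).
$$

Hence there is a vector $x$, with bounded support and entries, such that $x_a=1$ and $x'C_dx\le r/\eta_D$. For connected $d$, the Cauchy–Schwarz inequality gives $(C_d^+)_{aa}\ge(1-O(1/t))\eta_D/r$. This holds for all but $o_p(t)$ treatments. Now let $D\to\infty$. ∎

Our constructions use block designs without short cycles. To distinguish them from $d$, we speak of points and lines.

**Lemma 2.** *Let $m,q\ge2$ be integers with $(m-1)(q-1)>1$, let $0<\epsilon<1$, and put*

$$
\kappa=\Big(1-\frac{m}{(m-1)q}\Big)^{-1}.
$$

*There is a system with $m$ lines through each point, $q$ points on each line and at most one line through any two points, in which a fraction at most $\epsilon$ of the points can be grounded so that the following holds. If $mqS$ is the concurrence matrix of the ungrounded points, then $I-S$ is positive definite and all diagonal entries of $(I-S)^{-1}$ are at most $\kappa+\epsilon$.*

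*Proof.* Bipartite graphs with degrees $m$ and $q$ and arbitrarily large girth exist [Füredi et al. (1995)]. Use one as the incidence graph. Choose $D_0$ so that a ball of radius $D_0$ about a point in its covering tree contains at least $1/\epsilon$ points. Ground a maximal set of points at mutual distances greater than $2D_0$. For large girth, at most a fraction $\epsilon$ is grounded. Every point is within $2D_0$ of the ground.

Give each incidence unit resistance. Eliminating the lines from the grounded Laplacian leaves $m(I-S)$. So $(I-S)^{-1}_{aa}/m$ is the resistance from $a$ to the ground.

Send a unit flow outward from $a$, splitting it equally at each step, to the $K$ points at distance $2D$. If the girth exceeds $4D$, its energy is at most

$$
\frac1m\Big(1+\frac1{q-1}\Big)\sum_{j\ge0}\{(m-1)(q-1)\}^{-j}=\frac\kappa m .
$$

From each of these points, send $1/K$ to the ground along a shortest path. The lengths of these paths, and the number using any edge, are bounded independently of $D$. The second flow thus has energy $O(1/K)$. Take $D$ large, and apply Thomson's principle to the sum of the two flows. ∎

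**Lemma 3.** *With $m,q,\kappa$ as above, suppose there is an orthogonal array of strength two with $q^2$ runs, $q$ levels and $h+1$ factors. Then, for $r=mq$,*

$$
rF_{h+1}(r)\le\frac1{h+1}\Big[h\kappa+1-\frac{hm}{mq+h(m+q-1)}\Big]\le\kappa. \tag{5}
$$

*Proof.* Place the array on the points of each line, and replace grounded points by $0$. The plan has cost at most $r/(1-\epsilon)$. Its information matrix is $r\{I_{h+1}\otimes(I-S)+J_{h+1}\otimes S\}$, where $J$ denotes a matrix of ones. Write $\langle\cdot\rangle$ for the average over the eigenvalues $\rho\ge0$ of $S$. Then

$$
rV(P)=\frac1{h+1}\Big\langle\frac h{1-\rho}+1-\frac{h\rho}{1+h\rho}\Big\rangle .
$$

Lemma 2 bounds the first term. The entries of $S$ give $\langle\rho\rangle=1/q$ and $\langle\rho^2\rangle\le(m+q-1)/(mq^2)$. By the Cauchy–Schwarz inequality,

$$
\Big\langle\frac{\rho}{1+h\rho}\Big\rangle\ge\frac{\langle\rho\rangle^2}{\langle\rho\rangle+h\langle\rho^2\rangle}\ge\frac{m}{mq+h(m+q-1)}.
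$$

The array requires $h\le q$, so $r>h+1$ and $F_{h+1}$ is continuous at $r$. Let $\epsilon\to0$. ∎

**Theorem 2.** *(i) If $r=2q$ for a prime power $q\ge3$, then $e_h(r)\ge1-4/r$ for all $h\le r/2$.*

*(ii) For every $\delta\in(0,1)$,*

$$
\lim_{r\to\infty}\ \min_{1\le h\le(1-\delta)r}e_h(r)=1,
$$

*whereas $e_h(r)=0$ for $h>r-1$.*

*Proof.* The array in Lemma 3 exists when $q$ is a prime power and $h\le q$. Taking $m=2$ gives (i).

For (ii), let $q\ge\max(h,5)$ be prime, and let $1\le s\le q$. For small $\epsilon$, the construction with $m=2$ gives a plan $P$ with some number $p$ of levels per factor, at most $3pq$ runs, and $V(P)\le1/q$.

Form a new plan in which each factor has the levels $(x,y)$, $1\le x\le p$, $1\le y\le q$. For every $x$, place an orthogonal array on the levels $(x,\cdot)$. For every $y\le s$, place a copy of $P$ on the levels $(\cdot,y)$. The cost is at most $q+3s$.

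For a given factor, put $\bar\theta_x=s^{-1}\sum_{y\le s}\theta_{(x,y)}$. The arrays estimate $\theta_{(x,y)}-\bar\theta_x$ with variance at most $(1+1/s)/q$. The copies of $P$ use different runs, and estimate $\bar\theta_x$ with average variance $V(P)/s$. Hence

$$
F_{h+1}(q+3s)\le(1+2/s)/q.
$$

Take $s=\lfloor\sqrt r\rfloor$, and let $q$ be the largest prime not exceeding $r-3s$. The prime number theorem gives $q/r\to1$. Both assertions now follow from Theorem 1. ∎

## 4. The loss of efficiency

The lower bounds come from inserting a test matrix into a Schur complement, as in Kushner (1997). Here the test matrix has to depend on the design.

**Lemma 4.** *Let $Z_0,\dots,Z_\nu$ each have $w$ orthonormal columns. Put $Z=(Z_1|\cdots|Z_\nu)$, $B=Z_0'Z$ and $K=Z'Z-I$. If $C=Z_0'(\mathrm{pr}^\perp Z)Z_0$ is nonsingular, then for every real $\alpha$,*

$$
\operatorname{tr}C^{-1}-w\ge(2\alpha-\alpha^2)\|B\|^2-\alpha^2\,\frac{\nu-1}{4\nu}\,\|K\|^2. \tag{6}
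$$

*Proof.* Put $X=I+\alpha BB'$ and $H=B'B$. Then

$$
\begin{aligned}
\operatorname{tr}C^{-1}&\ge2\operatorname{tr}X-\operatorname{tr}XCX\ge2\operatorname{tr}X-\|Z_0X-\alpha ZB'\|^2\\
&=w+(2\alpha-\alpha^2)\|B\|^2+\alpha^2(\|H\|^2-\operatorname{tr}HK).
\end{aligned}
$$

If $\nu=1$, then $K=0$ and (6) follows. Otherwise, let $x$ be the norm of the off-diagonal block part of $H$. Since $\|H_{ij}\|^2\le\|H_{ii}\|\,\|H_{jj}\|$, we have $\|H\|^2\ge\nu x^2/(\nu-1)$. The diagonal blocks of $K$ vanish, so $\operatorname{tr}HK\le x\|K\|$. Minimizing over $x$ gives (6). ∎

Consider a pattern $W$ of cost at most $r$, where $r\ge1$, and let symbol $a$ occur $r_a$ times. Put $\delta=r^{-1/3}$, and call $a\ne0$ *light* if $r_a\le(1+\delta)r$.

Let $Z_l$ have a row for each position $j$ and a column for each light symbol $a$, with entry $r_a^{-1/2}$ if $x_{j+l}=a$ and zero otherwise. Since the words are circular, its columns are orthonormal and $Z_i'Z_l=Z_0'Z_{l-i}$. Define

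$$
f_l=f_{-l}=\|Z_0'Z_l\|^2,\qquad \Delta=\sum_{a\text{ light}}(r_a\operatorname{Var}\hat\tau_a-1).
$$

Deleting parameters cannot increase a variance. Hence $\Delta$ is at least the left side of (6), for any choice of nuisance matrices among $Z_{\pm1},\dots,Z_{\pm h}$.

**Lemma 5.** *Suppose $rV(W)\le1+5/r$. Then, with absolute implied constants,*

$$
rV(W)\ge1+\frac{\Delta}{(1+\delta)v},\qquad f_l\ge(1-O(\delta))\frac vr .
$$

*If no ordered pair of nonzero symbols occurs twice at distance $l$, then also $f_l\le(1+O(\delta))v/r$.*

*Proof.* Sums below run over nonzero symbols. We have $\operatorname{Var}\hat\tau_a\ge1/r_a$, $\sum r_a\le rv$, and

$$
\frac{5v}r\ge\sum_a\frac r{r_a}-v=\frac{rv-\sum_a r_a}{r}+\sum_a\frac{(r-r_a)^2}{rr_a}\ge0. \tag{7}
$$

The last inequality gives the first assertion.

By (7), $\sum r_a\ge rv-5v$. A symbol that is not light has $(r-r_a)^2/r_a\ge\delta^2r_a/4$, so such symbols occupy at most $20v/\delta^2=20\delta rv$ positions. There are at most $rv$ positions in all. Thus $x_j$ and $x_{j+l}$ are both light at $(1-O(\delta))rv$ positions $j$.

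If $s_{ab}$ counts these pairs, then $f_l=\sum s_{ab}^2/(r_ar_b)$. The lower bound follows from $s_{ab}^2\ge s_{ab}$. If all $s_{ab}\le1$, then

$$
f_l\le\tfrac12\sum s_{ab}(r_a^{-2}+r_b^{-2})\le\sum_a r_a^{-1},
$$

and (7) gives the upper bound. ∎

**Theorem 3.** *For fixed $h$, as $r\to\infty$,*

$$
\frac{4h^2}{(h+1)^2}-o(1)\le r\{1-e_h(r)\}\le\inf_{m=2,3,\dots}\frac{hm^2}{(m-1)(m+h)}+o(1).
$$

*The two constants coincide for $h=1,2,3$, where they equal $1$, $16/9$ and $9/4$. Their ratio is at most $49/48$ for every $h$. Both are less than $4$ and tend to $4$ as $h\to\infty$.*

*Proof.* For the lower bound, Lemma 1(i) reduces the problem to patterns. We may assume the hypothesis of Lemma 5, since otherwise there is nothing to prove.

For each $i=0,\dots,h$, apply (6) with the $h$ nuisance matrices $Z_{l-i}$, where $0\le l\le h$ and $l\ne i$. Put $\Lambda=\sum_{i\ne l}f_{l-i}$. Summed over $i$, the terms $\|B\|^2$ give $\Lambda$ and the terms $\|K\|^2$ give $(h-1)\Lambda$. Hence

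$$
(h+1)\Delta\ge\Big\{2\alpha-\alpha^2\frac{(h+1)^2}{4h}\Big\}\Lambda .
$$

Take $\alpha=4h/(h+1)^2$. Lemma 5 yields

$$
rV(W)\ge1+(1-O(\delta))\frac{4h^2}{(h+1)^2r}.
$$

For the upper bound, fix $m$ and let $q\equiv1\pmod{h!}$ be large. The runs $(x+iy)_{0\le i\le h}$, with $x,y\in\mathbb Z_q$, form an orthogonal array. Expanding (5) gives

$$
F_{h+1}(r)\le\frac1r+\frac{hm^2}{(m-1)(m+h)\,r^2}+O(r^{-3})
$$

for $r=mq$. These values of $r$ have bounded gaps, so convexity extends the estimate to all large $r$.

For $h=1,2,3$, take $m\to\infty$, $m=4$ and $m=3$, respectively. For $h=4,5$, the choice $m=3$ gives the ratios $225/224$ and $81/80$. For $h\ge6$, the choice $m=2$ gives the constant $4h/(h+2)$ and the ratio $1+1/\{h(h+2)\}$. ∎

Under (2), a design is as neighbor balanced as possible at distance two if no ordered pair occurs twice at that distance. This requirement raises the leading constant.

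**Theorem 4.** *Let $h=1$. Designs that repeat no ordered pair at distance two satisfy, as $r\to\infty$,*

$$
\limsup\mathcal E(d)\le1-\frac{16/9-o(1)}r.
$$

*Proof.* The pattern in Lemma 1(i) inherits the property for nonzero symbols. As before, we may assume the hypothesis of Lemma 5. Apply (6) to $Z_{-1}$ and $Z_1$ with $\alpha=8/9$. Since $\|B\|^2=2f_1$ and $\|K\|^2=2f_2$,

$$
\Delta\ge\frac{160f_1-16f_2}{81}\ge\Big(\frac{16}9-O(\delta)\Big)\frac vr .
$$

The first assertion of Lemma 5 finishes the proof. ∎

## 5. Undirectional interference model

Now let $h=1$ and $\lambda^{(-1)}=\lambda^{(1)}=\lambda$. Lemma 1 and the convexity argument of Section 2, applied to patterns, show that the limiting optimal efficiency $\tilde e(r)$ exists for $r>2$. Zheng (2015) showed that the two models have the same approximate optimum when the covariance is persymmetric. With limited replication, their losses differ by a factor of two.

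**Theorem 5.** *As $r\to\infty$, $\tilde e(r)=1-\{1/2+o(1)\}/r$.*

*Proof.* Lemma 5 holds unchanged. Put $Z=(Z_{-1}+Z_1)/2$ and $B=Z_0'Z$. Since $Z'Z\le I$, we have $Z_0'(\mathrm{pr}^\perp Z)Z_0\le I-BB'$. The entries of $Z_0'Z_{\pm1}$ are nonnegative, so $\Delta\ge\|B\|^2\ge f_1/2$. This gives the upper bound on $\tilde e(r)$.

For the converse, use Lemma 2 with $q=2$ and fixed $m\ge3$. It gives an $m$-regular graph in which, after grounding, the diagonal entries of $(mI-A)^{-1}$ are at most $R+\epsilon$, where $R=(m-1)/\{m(m-2)\}$.

Replace each vertex by a class of $2c$ symbols. Replace each edge by an Euler circuit of the complete bipartite graph between its two classes, read as a circular word. Rename all symbols of grounded classes $0$. The cost is at most $\{mc+m/(2c)\}/(1-\epsilon)$.

In the word for the edge $uw$, a symbol $a$ of class $u$ occurs $c$ times and is adjacent once to every symbol of class $w$. Its average response has variance $1/c$ and mean $\tau_a+\gamma_w$, where $\gamma_w=c^{-1}\sum_{b\in w}\lambda_b$.

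Let $\bar\tau_u$ be the class mean. Averaging over the $m$ edges at $u$ estimates $\tau_a-\bar\tau_u$ with variance $\{1-1/(2c)\}/(mc)$. The class averages are uncorrelated with these estimators, and have means $\bar\tau_u+\gamma_w$ and variance $1/(2c^2)$. By (4), they estimate $\bar\tau_u$ with variance at most $(R+\epsilon)/(2c^2)$. With $r=mc$, we obtain

$$
rV(W)\le1+\frac{m}{2(m-2)r}+O(\epsilon).
$$

As $\epsilon\to0$, the bound on the cost tends to $r\{1+O(r^{-2})\}$. Convexity extends the estimate to all large $r$. Finally, let $m\to\infty$. ∎

## 6. Complete block designs

We return to the directional model with $h=1$, and fix an integer $r\ge3$. The designs in Lemma 1(ii) give one treatment many extra plots. We now show that the lower bound in Corollary 1 is reached by complete blocks, and that it is the exact optimum among equireplicate designs.

Let $\phi(x)=\sum_{j\ge0}c_j(1-x)^j$ converge on $(0,1]$, with $c_j>0$ for $j\ge1$. The series also defines $\phi(0)$, which may be infinite. If $a_1,\dots,a_{t-1}$ are the eigenvalues of $C_d$ on contrasts, put

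$$
\Psi_\phi(d)=\frac1{t-1}\sum_i\phi(a_i/r).
$$

The choices $-\log x$ and $x^{-p}$ give all $\Phi_p$ criteria with $0\le p<\infty$, including $D$ and $A$. Let $\nu_r$ be the law of $1-\theta^2/r^2$, where $\theta$ has the Kesten–McKay density

$$
\frac{r\sqrt{4(r-1)-\theta^2}}{2\pi(r^2-\theta^2)},\qquad|\theta|\le2\sqrt{r-1}.
$$

The moments of $\theta$ count closed walks from a vertex of the $r$-regular tree [McKay (1981)].

**Theorem 6.** *Consider designs in which every treatment occurs $r$ times, and let $k\to\infty$.*

*(i) For every $\phi$, $\liminf\Psi_\phi(d)\ge\int\phi\,d\nu_r$.*

*(ii) There are complete block designs $d_t\in\Omega_{r,t,t}$, one for every large $t$, such that $\Psi_\phi(d_t)\to\int\phi\,d\nu_r$ for all $\phi$. In particular, $\mathcal E(d_t)\to(r-2)/(r-1)$.*

*(iii) If $\Psi_\phi(d)\to\int\phi\,d\nu_r$ for one $\phi$, then there are permutations $\pi=\pi_d$ of the treatments such that*

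$$
d(i,j+1)=\pi\big(d(i,j-1)\big) \tag{8}
$$

*for all but $o(t)$ plots.*

*Proof.* Close each block into a circle, and let $T,L,R$ be the design matrices of the direct, left and right effects. Let $\Pi$, $\Pi_L$ and $\Pi_R$ be the projections onto the column spaces of $(L|R)$, $L$ and $R$.

The column space of $(L|R)$ and the actual nuisance space become equal when the indicators of blocks and end plots are added to both. Thus $rI-C_d$ and $T'\Pi T$ differ by a matrix of rank $O(n)=o(t)$. Both have spectrum in $[0,r]$.

The matrix $S=T'L=R'T$ has nonnegative integer entries, with row and column sums $r$. Put $M_j=\int(1-x)^jd\nu_r$. Since $\Pi\ge\Pi_L=LL'/r$,

$$
\operatorname{tr}(I-C_d/r)^j+o(t)=\operatorname{tr}(T'\Pi T/r)^j\ge r^{-2j}\operatorname{tr}(SS')^j\ge tM_j. \tag{9}
$$

The last step holds because an $r$-regular bipartite multigraph has at least as many closed walks at each vertex as its covering tree. Multiplying by $c_j$ and summing proves (i).

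Part (ii) is proved in the Appendix. The stated efficiency follows from $\int x^{-1}d\nu_r=(r-1)/(r-2)$.

In (iii), all $c_j$ with $j\ge1$ are positive, so each inequality in (9) is an equality up to $o(t)$. The case $j=1$ gives $\|(\Pi-\Pi_L)T\|^2=o(t)$. The same holds for $\Pi_R$, because $\operatorname{tr}T'\Pi_RT=\operatorname{tr}T'\Pi_LT$. Hence

$$
\|LS'-RS\|^2=r^2\|(\Pi_L-\Pi_R)T\|^2=o(t).
$$

This matrix has integer entries. So, for all but $o(t)$ plots, the left neighbor $a$ and right neighbor $b$ are such that column $a$ of $S$ equals row $b$ of $S$.

Let $z_{bb'}$ be the entries of $SS'$. Its row sums are $r^2$, and $z_{bb}\ge r$. Therefore

$$
\operatorname{tr}(SS')^2\ge t(2r^2-r)+\sum_{b\ne b'}z_{bb'}(z_{bb'}-1).
$$

Since $r^4M_2=2r^2-r$, the last sum is $o(t)$. Two equal rows of $S$ give $z_{bb'}\ge r$, so only $o(t)$ rows are repeated. The same is true of columns. Match each unrepeated column to the equal unrepeated row, when there is one, and extend this matching to a permutation $\pi$. Each treatment is a neighbor of at most $2r$ plots, so (8) follows. ∎

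**Remark 3.** A design with no repeated pair at distance two satisfies (8) on at most $t$ of its $rt$ plots. Equireplicate designs of this kind therefore stay a positive distance from the optimum, for every $r\ge3$ and every $\phi$.

## 7. Examples

For $h=1$, Theorem 6 and Proposition 1 give the following limiting $A$-efficiencies of complete block designs.

| Number of blocks $r$ | 3 | 4 | 5 | 6 | 10 |
|---|---|---|---|---|---|
| Optimal | 0.500 | 0.667 | 0.750 | 0.800 | 0.889 |
| Randomized, at most | 0 | 0.333 | 0.500 | 0.600 | 0.778 |

For a longer range, take $r=16$ and $h=8$. The model has $17t$ treatment-related parameters and only $16t$ plots, and the efficiency of randomized complete blocks tends to zero. Nevertheless, (5) with $m=2$ and $q=8$ gives $e_8(16)>0.78$.

Our theorems are asymptotic and do not cover short blocks, but alignment also helps in small designs. Take $h=1$, circular blocks and odd $t\ge5$. Use $(t-1)/2$ blocks of size $2t$, with $d(i,j)=j$ for even $j$ and $d(i,j)=j+i$ for odd $j$, modulo $t$. For $t=5$, the blocks are

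$$
(0\ 2\ 2\ 4\ 4\ 1\ 1\ 3\ 3\ 0),\qquad(0\ 3\ 2\ 0\ 4\ 2\ 1\ 4\ 3\ 1).
$$

Here (8) holds everywhere, with $\pi(a)=a+2$. Blocks are orthogonal to treatments, and $S$ is $J_t$ minus a permutation matrix. Hence

$$
C_d=\Big(t-1-\frac1{t-1}\Big)(I_t-J_t/t).
$$

With $N=t(t-1)$ plots, the trace is $N-t$. Any competing circular design that uses all treatments has trace at most $N-\sum S_{ab}^2/r_b\le N-t$. One that omits a treatment has trace at most $N-N/(t-1)=N-t$. By Kiefer (1975), the design is universally optimal among circular designs of its size.

For comparison, suppose each ordered pair of distinct treatments occurs once at distance one and once at distance two, with orthogonal blocks. The coefficient is then $t-1-2/(t-2)$. For $t=5$ this is $10/3$, against $15/4$ for the aligned design.

## Appendix: The construction for Theorem 6(ii)

*Step 1: An expander.* The group $\mathrm{PSL}_2(\mathbb Z)=\mathbb Z_2*\mathbb Z_3$ contains $r$ involutions $s_1,\dots,s_r$ that generate their free product. Let $p$ be the largest prime with $t_0=p(p^2-1)/2\le t$, so that $t-t_0=o(t)$. Reduce the involutions to $\Gamma=\mathrm{PSL}_2(\mathbb F_p)$, which has order $t_0$.

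Let $G$ be the bipartite graph on two copies of $\Gamma$, with an edge $e(i,x)$ of color $i$ from $x$ in the first copy to $xs_i$ in the second. Its girth tends to infinity, since a fixed nonidentity element remains so modulo large primes.

We use Theorem 1 of Bourgain and Gamburd (2008): if a finite subset of $\mathrm{SL}_2(\mathbb Z)$ generates a nonelementary group, then its Cayley graphs on $\mathrm{SL}_2(\mathbb F_p)$ have a uniform spectral gap for large $p$. Apply it to the lifts of $s_is_j$, $i\ne j$, and pass to $\Gamma$. If $A$ is the biadjacency matrix of $G$, the second eigenvalue of $A^2$ is then bounded away from $r^2$. Thus there is $\eta>0$, independent of $p$, with

$$
Q(z):=\sum_{uw\in G}(z_u-z_w)^2\ge\eta\|z\|^2\qquad\text{whenever }\sum_uz_u=0. \tag{10}
$$

*Step 2: The design.* Take $\sigma\in\Gamma$ of order $p$. Every cycle of the permutation $x\mapsto\sigma xs_i$ has length $2p$, because no power of $\sigma$ is conjugate to an involution. Cut each cycle once, and concatenate the resulting paths to form block $i$. Identify the plot carrying $x$ in this block with $e(i,x)$. Call the two end plots of each path a *cluster*.

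For each of the $t-t_0$ remaining treatments, choose three consecutive plots inside a path of block 1, and call them a cluster too. Put the new treatment on the middle plot, and move the displaced treatment to the end of the block. Append the new treatment to every other block. The result is a complete block design.

For any fixed $D$ and large $t$, the clusters can be placed at mutual distances greater than $D$ in $G$. Each possible cut conflicts with a bounded number of others, while each cycle offers $2p$ cuts. Haxell (2001) proved that a graph of maximum degree $\Delta_0$, partitioned into classes of size at least $2\Delta_0$, has an independent set meeting every class. This provides the cuts. The triples can then be chosen greedily, since there are $o(t)$ clusters and each excludes $O(1)$ positions.

*Step 3: Deleting the clusters.* Let $G'$ be $G$ without the cluster edges, and let $Q'$ be the corresponding quadratic form. Fix $\ell$ with $24\cdot2^{-\ell}\le\eta/2$, and take $D=2\ell+10$.

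Let $u$ be an endpoint of a deleted edge of color $i$. For large $t$, the ball of radius $\ell+4$ about $u$ is a tree. It contains at most two other deleted edges, both of color $i$. Walk three steps from $u$, alternating two other colors. The edges of color $i$ at the three vertices reached begin disjoint branches of the ball, and one of these branches has no deleted edge.

Send a unit flow from $u$ through the first edge of that branch, and split it equally for $\ell$ more steps. Its energy is at most $5$, and it ends uniformly on at least $2^\ell$ vertices. The Cauchy–Schwarz inequality gives

$$
z_u^2\le10\,Q'_u(z)+2^{1-\ell}\|z\|_u^2,
$$

where the subscript $u$ on the right restricts the sums to the ball. Each vertex or edge lies in at most six such balls. Summing over endpoints,

$$
Q(z)-Q'(z)\le2\sum_uz_u^2\le120\,Q'(z)+24\cdot2^{-\ell}\|z\|^2 .
$$

Hence (10) holds for $Q'$ with $\eta'=\eta/242$.

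*Step 4: The smallest eigenvalue.* A plot $e(i,x)$ of $G'$ has neighbors $\sigma^{-1}y$ and $\sigma y$, where $y=xs_i$. With $\mu$ absorbed in $\beta_i$, its mean is

$$
\beta_i+\tau_x+\gamma_y,\qquad\gamma_y=\lambda^{(-1)}_{\sigma^{-1}y}+\lambda^{(1)}_{\sigma y}.
$$

The plot of block 1 carrying a new treatment $c$ has mean $\beta_1+\tau_c+\gamma_y$, with different $y$ for different $c$.

The quantity $\tau'C_d\tau$ is the minimum, over the nuisance parameters, of the sum of squared means. By moving constants into $\beta$, we may assume $\sum_{x\in\Gamma}\tau_x=\sum_y\gamma_y=0$. Put $z=(\tau|_\Gamma,-\gamma)$.

The values $\tau_x+\gamma_y$ sum to zero over each color class of $G$. The cross term with $\beta$ on $G'$ is therefore minus the cross term on the $o(t)$ deleted edges. So the sum of squared means on $G'$ is at least

$$
\eta'\|z\|^2+(t-o(t))\|\beta\|^2-o(\sqrt t)\|\beta\|\,\|z\|\ge\tfrac12\big(\eta'\|z\|^2+t\|\beta\|^2\big).
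$$

For a new treatment,

$$
\tau_c^2\le3\{(\beta_1+\tau_c+\gamma_y)^2+\beta_1^2+\gamma_y^2\}.
$$

Together these inequalities bound $\|\tau\|^2$ by a constant multiple of $\tau'C_d\tau$. Hence all eigenvalues of $C_d/r$ on contrasts lie in $[c_*,1]$, for some $c_*>0$ independent of $t$.

*Step 5: The limiting spectrum.* Deleting one observation or one nuisance column changes an information matrix by rank at most one. Delete the cluster plots, the appended plots, and the mean and block effects. What remains is the model $\tau_x+\gamma_y$ on $G'$. Restoring the missing edges gives the information matrix $rI-A^2/r$, bordered by $t-t_0$ zero rows and columns.

This matrix differs from $C_d$ by rank $o(t)$. Since the girth of $G$ tends to infinity, the empirical spectral distribution of $C_d/r$ converges to $\nu_r$. Each $\phi$ is continuous on $[c_*,1]$, so Step 4 gives $\Psi_\phi(d)\to\int\phi\,d\nu_r$. ∎

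## References

Azaïs, J.-M., Bailey, R. A. and Monod, H. (1993). A catalogue of efficient neighbour-designs with border plots. *Biometrics* **49** 1252–1261.

Bailey, R. A., Cameron, P. J., Filipiak, K., Kunert, J. and Markiewicz, A. (2017). On optimality and construction of circular repeated-measurements designs. *Statist. Sinica* **27** 1–22.

Birk, Y. and Kol, T. (1998). Informed-source coding-on-demand (ISCOD) over broadcast channels. In *Proc. IEEE INFOCOM* 1257–1264.

Bourgain, J. and Gamburd, A. (2008). Uniform expansion bounds for Cayley graphs of $\mathrm{SL}_2(\mathbb F_p)$. *Ann. of Math.* **167** 625–642.

Cadambe, V. R. and Jafar, S. A. (2008). Interference alignment and degrees of freedom of the $K$-user interference channel. *IEEE Trans. Inform. Theory* **54** 3425–3441.

Druilhet, P. (1999). Optimality of neighbour balanced designs. *J. Statist. Plann. Inference* **81** 141–152.

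Filipiak, K. and Markiewicz, A. (2012). On universal optimality of circular weakly neighbor balanced designs under an interference model. *Comm. Statist. Theory Methods* **41** 2356–2366.

Füredi, Z., Lazebnik, F., Seress, Á., Ustimenko, V. A. and Woldar, A. J. (1995). Graphs of prescribed girth and bi-degree. *J. Combin. Theory Ser. B* **64** 228–239.

Haxell, P. E. (2001). A note on vertex list colouring. *Combin. Probab. Comput.* **10** 345–347.

Hedayat, A. S., Xu, H. and Zheng, W. (2020). Optimal designs for the two-dimensional interference model. *J. Amer. Statist. Assoc.* **115** 1812–1821.

Johnson, J. R. and Walters, M. (2022). Optimal resistor networks. arXiv:2206.08095.

Kiefer, J. (1975). Construction and optimality of generalized Youden designs. In *A Survey of Statistical Design and Linear Models* 333–353. North-Holland, Amsterdam.

Kunert, J. and Martin, R. J. (2000). On the determination of optimal designs for an interference model. *Ann. Statist.* **28** 1728–1742.

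Kunert, J. and Mersmann, S. (2011). Optimal designs for an interference model. *J. Statist. Plann. Inference* **141** 1623–1632.

Kushner, H. B. (1997). Optimal repeated measurements designs: The linear optimality equations. *Ann. Statist.* **25** 2328–2344.

Maleki, H., Cadambe, V. R. and Jafar, S. A. (2014). Index coding—An interference alignment perspective. *IEEE Trans. Inform. Theory* **60** 5402–5432.

McKay, B. D. (1981). The expected eigenvalue distribution of a large regular graph. *Linear Algebra Appl.* **40** 203–216.

McKay, B. D. (1983). Spanning trees in regular graphs. *European J. Combin.* **4** 149–160.

Mukerjee, R., Dey, A. and Chatterjee, K. (2002). Optimal main effect plans with non-orthogonal blocking. *Biometrika* **89** 225–229.

Zheng, W. (2015). Universally optimal designs for two interference models. *Ann. Statist.* **43** 501–518.

Zheng, W., Ai, M. and Li, K. (2017). Identification of universally optimal circular designs for the interference model. *Ann. Statist.* **45** 1462–1487.
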